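\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nint}{\operatorname{nint}}

\title{A Short Proof of the Sharp Four-Layer Theorem\\
for a Planar Disk--Slab}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an ellipse be cut by a closed slab, and let a planar lattice basis be
$\delta=3/4$ reduced in the metric of the associated inner ellipse.  Liu
proved that, if the Babai point misses the inner ellipse, then the feasible
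lattice points lie on at most four lines parallel to the first basis vector.
That proof distinguishes eight modes and uses a computer-generated Bernstein
certificate.  A short proof by hand is given here.  One averaging identity
confines the occupied levels to $\{-1,0,1,2,3\}$, up to reversal.  If levels
$2$ and $3$ were both occupied, two feasible points would span a
parallelogram whose area is less than $16/7$ by the shape of the body, and
greater than $16/7$ by integrality.  A diagonal instance attains four levels
under every rounding convention.
\end{abstract}

\section{Introduction}

The number of values that an integer functional takes on the lattice points
of a convex body is the arithmetic width of the body in that direction
\cite{DMO}.  In a Lenstra-type algorithm \cite{Lenstra} it is the number of
branches that contain a solution.  The direction is supplied by basis
reduction \cite{LLL}, and branching is needed when a rounded point, such as
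Babai's nearest-plane point \cite{Babai}, misses an ellipsoid inscribed in
the body.

Liu \cite{Liu} determined the largest possible count $L_Z^*$ when the body is
an ellipse cut by a slab: $L_Z^*=4$.  The proof passes from a diameter
estimate to three blocks of five levels, and from the side blocks to eight
modes.  Four of these modes are settled by checking $2{,}205$ Bernstein
coefficients each.  The sequel \cite{LiuAll} treats all higher dimensions and
relies on \cite{Liu} for the plane.

This paper proves $L_Z^*=4$ under the same hypotheses, without a diameter
estimate, a list of modes, or machine computation.  No result of
\cite{Liu,LiuAll} is assumed.

The proof has three steps.  First, an averaging identity bounds the norms of
lattice points on levels $\pm2$ from below.  It empties level $-2$ and keeps
level $2$ away from the centre.  Second, two points of the body that are far
from the centre and on the same side of its axis have a small determinant.
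Third, the line through lattice points on levels $3$ and $2$ crosses level
$0$ at a lattice point, and this forces their determinant to be large.

\section{Setting and notation}
\label{sec:setting}

The definitions are those of \cite[Section~2]{Liu}.  An instance $I$ consists
of a rational quadratic
\[
 F(q)=q^TMq+2r_0^Tq+c_0,\qquad M=M^T\succ0,
\]
a coset $q_0+K\Z^2$ with $q_0\in\Z^2$ and $K\in\Z^{2\times2}$ nonsingular,
and a slab $A_0\le q_1\le B_0$ with integer endpoints.  Write
$F(q)=(q-q_c)^TM(q-q_c)-R$ and assume $R>0$.  Let $[c_1-\sigma,c_1+\sigma]$
be the range of $q_1$ on $\{F\le0\}$, put
\[
 A=\max\{A_0,\lceil c_1-\sigma\rceil\},\qquad
 B=\min\{B_0,\lfloor c_1+\sigma\rfloor\},
\]
and assume $A<B$.  The disk--slab is
$\mathcal C=\{q:F(q)\le0,\ A\le q_1\le B\}$.

Complete $x=(q_1-c_1)/\sigma$ to affine coordinates $(x,y)$ in which
$\{F\le0\}$ is the disk $x^2+y^2\le1$.  The slab $A\le q_1\le B$ becomes
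$|x-m|\le h_s$, with $0<h_s\le1-|m|$.  The \emph{inner ellipse} is
$X^2+Y^2\le1$, where
\[
 X=\pm\frac{x-m}{h_s},\qquad Y=\frac{2y}{\sqrt{1-m^2}}.
\]
Choose the sign so that $m(x-m)=-|m|h_sX$.  On $\mathcal C$,
\[
 y^2\le1-x^2\le1-m^2-2m(x-m)=1-m^2+2|m|h_sX.
\]
Hence $\mathcal C$ lies in the cap
\begin{equation}
 |X|\le1,\qquad Y^2\le4(1+\kappa X),
 \label{eq:cap}
\end{equation}
where $\kappa=2|m|h_s/(1-m^2)\le2|m|/(1+|m|)$ belongs to $[0,1]$.  In
particular, $X^2+Y^2\le9$ on $\mathcal C$.

For $q=q_0+Kz$, write $X^2+Y^2=(z-z_E)^TH_z(z-z_E)$ with $H_z$ symmetric.
Reduction with $\delta=3/4$ gives a unimodular matrix $U$ such that
\begin{equation}
 U^TH_zU=
 \begin{pmatrix}\alpha&\alpha\mu\\ \alpha\mu&\beta+\alpha\mu^2\end{pmatrix},
 \qquad |\mu|\le\tfrac12,\qquad
 \beta\ge\alpha(\tfrac34-\mu^2)\ge\tfrac12\alpha>0.
 \label{eq:reduced}
\end{equation}
With $\xi=U^{-1}z_E$, the Babai point is $U(N_1,N_2)^T$, where
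\[
 N_2=\nint(\xi_2),\quad e_2=\xi_2-N_2,\qquad
 N_1=\nint(\xi_1+\mu e_2),\quad e_1=\xi_1+\mu e_2-N_1.
\]
Ties are rounded upward in \cite{Liu}; only $|e_1|,|e_2|\le1/2$ is used here.
For $t,j\in\Z$, the lattice point $z=U(N_1+t,N_2+j)^T$ is said to have
\emph{level} $j$.  Attach to it the vector
\begin{equation}
 P(t,j)=\bigl(\sqrt\alpha\,(t-e_1+\mu j),\ \sqrt\beta\,(j-e_2)\bigr).
 \label{eq:P}
\end{equation}
By \eqref{eq:reduced}, $\|P(t,j)\|^2=X^2+Y^2$ for all real $t,j$.  The affine
coordinate systems $P$ and $(X,Y)$ therefore differ by an orthogonal linear
map.  Norms, inner products, and absolute values of determinants may be
computed in either one.

\begin{definition}
An instance with $R>0$ and $A<B$ is \emph{admissible} if its Babai point lies
outside the inner ellipse, that is, if
\[
 E_B:=\alpha e_1^2+\beta e_2^2>1.
\]
A level is \emph{occupied} if it contains some $z\in\Z^2$ with
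$q_0+Kz\in\mathcal C$.  The set of occupied levels is $J_Z(I)$, and $L_Z^*$
is the supremum of $|J_Z(I)|$ over admissible instances.
\end{definition}

Fix an admissible instance.  Changing the signs of $j$, $\mu$, and $e_2$
simultaneously only relabels the levels and reflects \eqref{eq:P}.  For the
upper bound, assume therefore that $e_2\ge0$, and put
\[
 e=|e_1|,\qquad h=|\mu|,\qquad\vartheta=e_2.
\]
These three numbers lie in $[0,1/2]$.  Since
$4<4E_B\le\alpha+\beta\le3\beta$,
\begin{equation}
 \alpha+\beta>4,\qquad\beta>\tfrac43.
 \label{eq:floor}
\end{equation}

\section{From an averaging identity to five candidate levels}

\begin{lemma}[Norms on levels $\pm2$]
\label{lem:two}
For every $t\in\Z$,
\[
 \|P(t,2)\|^2>1+\alpha,\qquad \|P(t,-2)\|^2>9.
\]
\end{lemma}

\begin{proof}
Let $j=\pm2$ and $s=2h\in[0,1]$.  Put $a=\pm(t-e_1+\mu j)$, with the sign
chosen so that $\pm\mu j=s$.  Then $\dist(a-s,\Z)=e$, so both $a-s$ and
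$a-s+1$ have absolute value at least $e$.  Averaging their squares gives
\[
 e^2\le(1-s)(a-s)^2+s(a-s+1)^2=a^2+s(1-s).
\]
By \eqref{eq:reduced},
\[
 2\beta-\alpha s(1-s)
 \ge\alpha\Bigl(\frac{3-s^2}2-s+s^2\Bigr)
 =\alpha+\frac\alpha2(1-s)^2\ge\alpha.
\]
Consequently,
\begin{align*}
 \|P(t,j)\|^2
 &=\alpha a^2+\beta(\vartheta^2+4-2j\vartheta)\\
 &\ge E_B-\alpha s(1-s)+\beta(4-2j\vartheta)
 \ge E_B+\alpha+2\beta(1-j\vartheta).
\end{align*}
For $j=2$ the last term is nonnegative, which proves the first bound.  For
$j=-2$, use $2\beta\ge\alpha$ and $e,\vartheta\in[0,1/2]$ to obtain
\[
 \|P(t,-2)\|^2\ge E_B+2\alpha+4\beta\vartheta
 \ge E_B+8\alpha e^2+8\beta\vartheta^2=9E_B>9.\qedhere
\]
\end{proof}

\begin{corollary}[Candidate levels]
\label{cor:candidates}
$J_Z(I)\subseteq\{-1,0,1,2,3\}$.
\end{corollary}

\begin{proof}
An occupied level satisfies $\beta(j-\vartheta)^2\le9$.  As $\beta>1$, this
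gives $|j-\vartheta|<3$ and so $-2\le j\le3$.  Lemma~\ref{lem:two} removes
$j=-2$.
\end{proof}

\section{A determinant bound in the cap}

\begin{lemma}[Two far points]
\label{lem:cap}
Let $0\le\kappa\le1$, and let $V=(X,Y)$ and $V'=(X',Y')$ lie in the cap
\eqref{eq:cap}.  If
\[
 \|V\|^2\ge\frac{25}3,\qquad \|V'\|^2\ge\frac{89}{25},\qquad
 \langle V,V'\rangle>1,
\]
then $|\det(V,V')|<16/7$.
\end{lemma}

\begin{proof}
From $25/3\le\|V\|^2\le5+4\kappa X$ it follows that $\kappa X\ge5/6$.  Thus
$\kappa\ge5/6$ and $X\ge5/6$.  If $-1\le X'\le-1/7$, then
\[
 \|V'\|^2\le(X')^2+\frac{10}3X'+4
 \le\frac1{49}-\frac{10}{21}+4=\frac{521}{147}<\frac{89}{25},
\]
because the quadratic increases on that interval.  Hence $X'>-1/7$.

Since $XX'\le1<\langle V,V'\rangle$, the coordinates $Y$ and $Y'$ have the
same sign.  After a reflection both are positive, and the norm bounds show
that both exceed $1$.  The cap inequality gives
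\[
 Y\le2+\kappa X\le3,\qquad Y'\le2+\kappa X',
\]
and in particular $0<Y-\kappa\le2$.  Therefore
\[
 -\frac{16}7<\frac56-3\le XY'-X'Y\le Y'-X'Y
 \le2-X'(Y-\kappa)<2+\frac27.\qedhere
\]
\end{proof}

\section{Exclusion of the top pair of levels}

\begin{proposition}[Levels $2$ and $3$]
\label{prop:pair}
At most one of the levels $2$ and $3$ is occupied.
\end{proposition}

\begin{proof}
Suppose that both are occupied, by points with vectors
\[
 P_j=\bigl(\sqrt\alpha\,a_j,\sqrt\beta\,(j-\vartheta)\bigr),
 \qquad a_j\in-e_1+\mu j+\Z,\qquad j=2,3,
\]
and put $\Delta=|\det(P_3,P_2)|$.  By \eqref{eq:floor},
$25/3<25\beta/4\le\|P_3\|^2\le9$.  Together with \eqref{eq:reduced}, this
yields in turn
\begin{equation}
 \beta\le\frac{36}{25},\qquad
 \alpha>4-\beta\ge\frac{64}{25},\qquad
 h^2\ge\frac34-\frac\beta\alpha>\frac3{16}>\Bigl(\frac37\Bigr)^2.
 \label{eq:parameters}
\end{equation}
Moreover, $\|P_3\|^2\le9$, $\beta>4/3$, and $E_B>1$ give, respectively, the
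three inequalities
\begin{equation}
 \alpha a_3^2\le9-\frac{25\beta}4<1-\frac\beta4<\alpha e^2.
 \label{eq:chain}
\end{equation}
In particular, $|a_3|<e$ and $\sqrt\alpha\,|a_3|<1$.

\smallskip
\emph{Upper bound for $\Delta$.}
Lemma~\ref{lem:two} gives $\|P_2\|^2>1+\alpha>89/25$.  Since
$\sqrt\alpha\,|a_2|\le\|P_2\|\le3$,
\[
 \langle P_3,P_2\rangle\ge\alpha a_3a_2+\frac{15}4\beta>-3+5>1.
\]
Lemma~\ref{lem:cap} applies, and $\Delta<16/7$.

\smallskip
\emph{Lower bound for $\Delta$.}
Follow the line through the two points down to level $0$ by setting
\[
 d=a_2-a_3\in-\mu+\Z,\qquad a_0=a_3+3d\in-e_1+\Z.
\]
Then $\dist(d,\Z)=h$ and $\dist(a_0,\Z)=e$.  Negating both $a_2$ and $a_3$
preserves these two identities, $|a_3|$, and $\Delta$, so assume $d\ge0$.
Now $d\ge h>1/3$ and $a_3>-e$ imply $a_0>1-e$.  As $|a_0-1|\ge e$, it follows
that
\[
 a_0\ge1+e.
\]
Expanding the determinant gives
\[
 \frac{\Delta}{\sqrt{\alpha\beta}}
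 =|(3-\vartheta)a_2-(2-\vartheta)a_3|
 =|a_0-\vartheta d|\ge a_0-\frac d2.
\]
If $d<1$, then $d\le1-h$, and $a_0-d/2\ge e+(1+h)/2\ge e(2+h)$.  If $d\ge1$,
then $a_0-d/2=a_3+5d/2\ge2>e(2+h)$.  In either case, \eqref{eq:parameters}
and \eqref{eq:chain} give
\[
 \Delta^2\ge\alpha e^2\beta\,(2+h)^2
 >\beta\Bigl(1-\frac\beta4\Bigr)\Bigl(\frac{17}7\Bigr)^2
 >\frac89\Bigl(\frac{17}7\Bigr)^2>\Bigl(\frac{16}7\Bigr)^2.
\]
The last two steps use $4/3<\beta<2$ and $8\cdot17^2=2312>2304=9\cdot16^2$.
This contradicts the upper bound.
\end{proof}

\section{The four-layer bound and its attainment}

\begin{theorem}[Four-layer bound; Liu \cite{Liu}]
\label{thm:main}
Every admissible instance has $|J_Z(I)|\le4$.
\end{theorem}

\begin{proof}
After the normalization $e_2\ge0$, Corollary~\ref{cor:candidates} and
Proposition~\ref{prop:pair} place $J_Z(I)$ inside $\{-1,0,1,2\}$ or inside
$\{-1,0,1,3\}$.
\end{proof}

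\begin{proposition}[A diagonal attaining instance]
\label{prop:example}
The instance
\[
 F(q)=q_1^2+27\bigl(q_2-\tfrac12\bigr)^2-81,\qquad
 q_0=0,\qquad K=\diag(4,1),\qquad 3\le q_1\le9
\]
is admissible and has four occupied levels.  This holds for every $U$
satisfying \eqref{eq:reduced} and every rule for rounding ties.
\end{proposition}

\begin{proof}
Here $R=81$, $c_1=0$, $\sigma=9$, $(A,B)=(3,9)$, $m=2/3$, and $h_s=1/3$.
With $q=(4z_1,z_2)$,
\[
 X^2+Y^2=\frac{16}9\Bigl(z_1-\frac32\Bigr)^2
 +\frac{12}5\Bigl(z_2-\frac12\Bigr)^2.
\]
The standard basis is reduced, and up to signs it is the only reduced basis.
Indeed, $\alpha^2\le2\alpha\beta=2\det H_z<9$ forces the first vector to be a
coordinate vector, up to sign.  Then $|\mu|\le1/2$ forces the second to be
the other one, and $16/9<\frac34\cdot\frac{12}5$ forbids the reversed order.
Thus $\mu=0$, $|e_1|=|e_2|=1/2$, and
\[
 E_B=\frac49+\frac35=\frac{47}{45}>1.
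\]
The levels are the lines on which $q_2$ is a fixed integer.  Coset points in
the slab have $q_1\in\{4,8\}$, so a level is occupied exactly when
$27(q_2-\frac12)^2\le81-16$.  The solutions are $q_2=-1,0,1,2$.
\end{proof}

\begin{corollary}[Sharp constant]
$L_Z^*=4$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:example}.
\end{proof}

\section{Relation to earlier work and limitations}

The theorem and its setting are due to Liu \cite{Liu}, as are several
ingredients rederived above.  The cap \eqref{eq:cap} is Liu's common cap with
its quadratic term discarded, and the bounds on $\alpha$ and $\beta$ in
\eqref{eq:floor} and \eqref{eq:parameters} appear there.  Liu's block
exclusions, in effect, also empty level $-2$ and oppose level $2$ to level
$3$ through their determinant.  The last display in the proof of
Lemma~\ref{lem:cap} is a linear version of Liu's shared-cap estimate.  The
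averaging identity in Lemma~\ref{lem:two} is the classical formula for the
variance of a two-point distribution.

The main new ingredient is the lower bound $\|P(t,2)\|^2>1+\alpha$.  It gives
$X'>-1/7$ in Lemma~\ref{lem:cap}, so the determinant can be compared with a
single constant.  In the hard modes of \cite{Liu} it is compared with a
function of four parameters, and the Bernstein certificate verifies that
comparison.  The same lemma empties level $-2$, replacing the separate
nearest-integer inequality.  The second new ingredient is the passage to
level $0$ in Proposition~\ref{prop:pair}, which replaces the cell
localization and the eight modes.  The attaining instance is also new.  The
one in \cite{Liu} ceases to be admissible when ties are rounded downward, as
noted in \cite[Section~2]{LiuAll}.

The upper bound uses only \eqref{eq:cap}, \eqref{eq:reduced},
$|e_1|,|e_2|\le1/2$, and $E_B>1$, so rationality plays no role in it.  It
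concerns occupied levels only: the real body can meet five levels
\cite{Liu}.  The argument is specific to the plane.  In dimension $n\ge3$ the
sharp integer and real counts both equal $\lceil\sqrt{8(2^n-1)}\,\rceil$
\cite{LiuAll}.  Reduction parameters below $3/4$ are not treated.

\end{document}
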